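# Curvature removes the spurious limit points of stochastic mirror descent and Hessian barrier methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic mirror descent and the Riemannian Hessian barrier method for a nonsmooth nonconvex objective over the intersection of a convex body and a smooth manifold. Ding and Toh obtain stationarity of the limit points under a complementarity or an isolation condition, and otherwise perturb the problem. We prove that none of this is needed when the data are semialgebraic, or more generally tame, and the body is strongly convex. For mirror descent, a smooth strictly convex body also suffices. The result allows all nonsummable stepsizes of order $o(1/\log k)$ and nonseparable kernels. The whole sequence converges as soon as the body constraint is needed for stationarity at one limit point. Conversely, a single segment in the boundary permits spurious limit points of mirror descent. Among smooth tame bodies, unconditional avoidance is therefore equivalent to strict convexity. Finally, one extra variable brings every compact tame program with smooth constraints satisfying LICQ into the strongly convex case, without changing its stationary points.

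## 1 Introduction

This paper concerns interior methods for the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\overline C\cap\mathcal M,\qquad \mathcal M=\{x:c(x)=0\}, \tag{1}
$$

where $C$ is open and convex and $f$ is locally Lipschitz. Given a kernel $\phi$ on $C$, mirror descent and the Hessian barrier method [6] both discretize the flow

$$
\frac{d}{dt}\nabla\phi(x(t))\in-\partial f(x(t))-\nabla c(x(t))\lambda(t),\qquad x(t)\in C\cap\mathcal M; \tag{2}
$$

see [1, 11]. The inverse Hessian of $\phi$ degenerates on $\partial C$. As a result, the flow has equilibria that are not stationary for (1), called spurious stationary points [8].

Ding and Toh [11, Theorem 5.1] treat nonsmooth objectives, bounded martingale noise and stepsizes $\eta_k=o(1/\log k)$. They conclude that limit points are stationary if a complementarity condition holds on the limit set, or if the boundary equilibria are isolated. In the remaining cases they perturb the problem and obtain approximate stationarity. The first condition concerns an unknown set. The second already fails on a ball, where every boundary point is an equilibrium [11, Example 3.1].

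Later work removes these conditions in deterministic settings. Chen and So [9] prove iterate convergence for the Shannon entropy with linear constraints. Chen, Fan and So [7] extend this to separable kernels with closed domain and to the mirror flow, for subanalytic or definable objectives that are sums of a smooth and a convex function. For the related Euclidean follow-the-regularized-leader flow, Anagnostides et al. [2] prove convergence for analytic objectives on polytopes and give a $\mathcal C^\infty$ counterexample. These analyses rely on monotone descent. They do not cover noisy subgradient steps or nonseparable barriers for curved sets.

We work in the stochastic nonsmooth regime of [11] and ask on which domains the extra conditions can be deleted. Our contributions are as follows.

1. **Avoidance without complementarity, isolation or perturbation** (Theorems 4.1 and 5.1). For tame data on a strongly convex body, all limit points of the flow and of both methods are stationary. For the flow and mirror descent, this also holds on smooth strictly convex bodies. Moreover, either the iterates converge, or every limit point is stationary for $f$ on $\mathcal M$ alone. This holds even when $\sum\eta_k^2=\infty$.
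2. **An exact replacement for random perturbation** (Corollary 5.1). Every compact tame program with $\mathcal C^3$ constraints satisfying the linear independence constraint qualification (LICQ) has an equivalent formulation, with one more variable, to which the theorem applies.
3. **Necessity of curvature** (Theorem 5.2). If $\partial C$ contains a segment, mirror descent can have spurious limit points with probability arbitrarily close to one. For smooth tame bodies this gives an exact characterization.

In return we assume more than [11] in three respects. The data are tame and the body is compact. Any bias in the subgradients decays polynomially. The multipliers of the equality constraints, if there are any, are bounded; we verify this for logarithmic barriers under LICQ.

The mechanism is the following. Near a curved boundary, $x$ is essentially determined by the direction of $z=\nabla\phi(x)$. Over a time interval of length comparable to $\|z\|$, noise and discretization disturb this direction only by a negative power of $\|z\|$. Near a spurious point, $z$ spends a bounded number of such intervals in each dyadic shell. The errors thus form a geometric series, however slowly the stepsizes decay. That curvature stabilizes follow-the-leader is known in online linear optimization [12].

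Section 2 collects preliminaries and proves an error bound for tame Lyapunov functions. Section 3 analyzes the flow near the boundary, and Section 4 proves avoidance. Section 5 treats the algorithms and the counterexamples. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $K=\overline C$, and $\mathbb B$, $\mathbb S$ for the closed unit ball and the unit sphere. The space $N_x\mathcal M$ is the range of $\nabla c(x)\in\mathbb R^{n\times m}$. The case $m=0$, $\mathcal M=\mathbb R^n$ is allowed. With $\partial f$ the Clarke subdifferential, the stationary set is

$$
\Omega=\{x\in K\cap\mathcal M:\ 0\in\partial f(x)+N_x\mathcal M+N_K(x)\}.
$$

For $x\in K$ put $\Gamma(x,w)=\max_{y\in K}\langle w,y-x\rangle$. This is nonnegative, and vanishes exactly when $w\in N_K(x)$.

We set $H=\nabla^2\phi$, $\|h\|_x=\langle h,H(x)h\rangle^{1/2}$ and $\|w\|_x^*=\langle w,H(x)^{-1}w\rangle^{1/2}$. For a Legendre kernel on a bounded set, the mirror map $Q=(\nabla\phi)^{-1}$ is defined on all of $\mathbb R^n$. The positive constants $M$ (large) and $a$ (small) may change from line to line.

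### 2.2 Tame nonsmooth analysis

*Tame* means definable in a fixed polynomially bounded o-minimal structure. The reader may take it to mean semialgebraic. Globally subanalytic data and real powers are also allowed. We use the following facts [17, 15].

- **(F1)** A tame set has a finite partition into tame $\mathcal C^2$ manifolds (strata), compatible with finitely many given tame sets, on which given tame maps are $\mathcal C^2$. One can require the frontier of each stratum to be a union of strata of lower dimension.
- **(F2)** Tame families of nonempty sets have tame selections. Bounded tame curves have finite length. A tame $\mathcal C^1$ function on a tame manifold has finitely many critical values.
- **(F3)** As $s\downarrow0$, a tame function of $s$ is either eventually zero or asymptotic to $\alpha s^r$ with $\alpha\ne0$.
- **(F4)** If $p,q$ are continuous tame functions on a compact tame set and $p^{-1}(0)\subset q^{-1}(0)$, then $|q|\le M|p|^a$. In particular, continuous tame maps on compact sets are Hölder.

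For a tame locally Lipschitz $f$, there is a partition of $\mathbb R^n$ as in (F1) whose strata $P$ satisfy the projection formula [4]:

$$
(f|_P)'(x)h=\langle d,h\rangle\qquad(x\in P,\ h\in T_xP,\ d\in\partial f(x)). \tag{3}
$$

Such an $f$ is also path-differentiable [10]: along an absolutely continuous curve, for almost every $t$, we have $\frac d{dt}f(x(t))=\langle d,\dot x(t)\rangle$ for all $d\in\partial f(x(t))$.

### 2.3 Self-concordant barriers

Let $\phi$ be a $\nu$-self-concordant barrier for $K$, let $x\in C$, and put $\rho=\|h\|_x$. By [16, Chapter 5], $\Gamma(x,\nabla\phi(x))\le\nu$, and $x+h\in C$ whenever $\rho<1$. Moreover,

$$
\langle\nabla\phi(x+h)-\nabla\phi(x),h\rangle\ge\frac{\rho^2}{1+\rho},\qquad
\|\nabla\phi(x+h)-\nabla\phi(x)-H(x)h\|_x^*\le\frac{\rho^2}{1-\rho}. \tag{4}
$$

The first inequality holds whenever $x+h\in C$, and the second whenever $\rho<1$.

### 2.4 Tame Lyapunov functions under small errors

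**Definition 2.1.** Let $G:Z\rightrightarrows\mathbb R^n$. A curve $z:[t_0,t_1]\to Z$ with $t_1-t_0\le1$ is a *$\delta$-solution* of $\dot z\in G(z)$ if there is a measurable $v$ such that

$$
\operatorname{dist}\big((z(t),v(t)),\operatorname{gph}G\big)\le\delta\ \text{ a.e.},\qquad
\Big\|z(t')-z(t)-\int_t^{t'}v\Big\|\le\delta\ \text{ for all }t\le t'.
$$

Stochastic approximation theory [3, 10] bounds the increase of a Lyapunov function along such curves by $o(1)$. We need a power of $\delta$. The use of nested neighborhoods of strata below is in the spirit of Lai and Song's analysis of subgradient sequences [14]. Related Hölder estimates for inexact subgradient methods appear in [5].

**Lemma 2.1.** *Let $Z\subset\mathbb R^n$ be compact and tame. Let $G:Z\rightrightarrows\mathbb R^n$ be tame, with compact graph and convex, possibly empty, values. Let $V:Z\to\mathbb R$ be continuous and tame. Suppose that $Z$ has a finite partition into tame $\mathcal C^1$ manifolds $S$ on which $V$ is $\mathcal C^1$ and*

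$$
(V|_S)'(y)v\le0\qquad(y\in S,\ v\in G(y)\cap T_yS). \tag{5}
$$

*Then for each $L\ge1$ there are $M,\beta>0$ such that, for all small $\delta>0$, every $L$-Lipschitz $\delta$-solution satisfies $V(z(t_1))-V(z(t_0))\le M\delta^\beta$.*

*Proof.* Condition (5) survives refinement, so we may assume the frontier condition in (F1). Let $Z_j$ be the union of the strata of dimension at most $j$. It is closed. Put $Z_{-1}=\emptyset$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$, and

$$
G_\ell(y)=\operatorname{conv}G\big(Z\cap(y+\ell\mathbb B)\big)+\ell\mathbb B .
$$

*Step 1: chords of a stratum.* We claim that for each $\varepsilon>0$ there is $\ell_0>0$ such that, for all $j$, all $y,y'\in Z_j$ and all $0<h\le\ell_0$,

$$
\operatorname{dist}(y,Z_{j-1})\ge\frac\varepsilon2,\quad \frac{y'-y}{h}\in G_{\ell_0}(y)\quad\Longrightarrow\quad V(y')-V(y)\le\frac{\varepsilon h}2. \tag{6}
$$

Otherwise, take counterexamples $(y_i,y_i',h_i)$ with $\ell_0\to0$, $j$ fixed, $y_i\to y$ and $(y_i'-y_i)/h_i\to v$. Compactness of the graph and convexity of the values give $v\in G(y)$. The point $y$ lies in a stratum $S$ of dimension $j$, which is open in $Z_j$. Hence $y_i,y_i'\in S$ eventually, $v\in T_yS$, and $(V(y_i')-V(y_i))/h_i\to(V|_S)'(y)v\le0$. This is a contradiction.

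The set of pairs $(\varepsilon,\ell_0)$ satisfying (6) is tame, and is preserved by decreasing $\ell_0$. By (F3), we may take $\ell_0=\varepsilon^N$ for some $N\ge1$ and all small $\varepsilon$.

*Step 2: arcs with both ends near a stratum.* Let $\alpha\in(0,1]$ be a Hölder exponent of $V$. For small $\varepsilon$, put $\ell=\varepsilon^{N+1}$ and $\rho=\varepsilon^{2(N+3)/\alpha}$. Consider an $L$-Lipschitz $\rho$-solution and times $t\le t'$ with $h=t'-t\le\ell$. Suppose that $z(t)$ and $z(t')$ are within $\rho$ of $Z_j$, and that $\operatorname{dist}(z(t),Z_{j-1})\ge\varepsilon$. We claim that

$$
V(z(t'))-V(z(t))\le\varepsilon\ell. \tag{7}
$$

If $h\le\sqrt\rho$, the left side is at most $M\rho^{\alpha/2}=M\varepsilon^2\ell$. Otherwise, let $y,y'\in Z_j$ be nearest points to $z(t),z(t')$. The vector $(y'-y)/h$ is within $3\sqrt\rho$ of the mean of $v$ over $[t,t']$, and this mean belongs to $G_{L\ell+2\rho}(y)$. Thus (6) applies, and the left side of (7) is at most $\varepsilon h/2+M\rho^\alpha\le\varepsilon\ell$.

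*Step 3: downward induction.* We prove the following statement for $j=n+1,\dots,0$. There are $M_j,N_j$ such that, for small $\varepsilon$, the function $V$ increases by at most $M_j\varepsilon$ along any $L$-Lipschitz $\varepsilon^{N_j}$-solution that stays at distance at least $\varepsilon$ from $Z_{j-1}$.

For $j=n+1$ there is no such curve. Assume the statement for $j+1$, and choose $N_j$ with $\varepsilon^{N_j}\le\min\{\rho,\rho^{N_{j+1}}\}$. Cut the time interval into at most $2/\ell$ pieces of length at most $\ell$. In each piece, apply (7) between the first and the last time, if any, at which the curve is within $\rho$ of $Z_j$. At most two subintervals of the piece remain, and on them the curve stays at distance at least $\rho$ from $Z_j$. The total increase is therefore at most

$$
\frac2\ell\,(\varepsilon\ell+2M_{j+1}\rho)\le(2+4M_{j+1})\varepsilon .
$$

The case $j=0$ gives the lemma with $\beta=1/N_0$. ∎

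## 3 Interior mirror descent flow on curved domains

### 3.1 Setting and approximate trajectories

**Assumption 3.1.**

1. The body $K$ is compact, $f$ is locally Lipschitz, $c$ is $\mathcal C^2$, and all three are tame.
2. The kernel $\phi\in\mathcal C^2(C)$ is Legendre and strongly convex. For some $\nu>0$ and $\omega\in[0,1)$,
$$
\Gamma(x,\nabla\phi(x))\le\nu(1+\|\nabla\phi(x)\|)^\omega\qquad(x\in C). \tag{8}
$$
3. For some $\kappa>0$, one of the following holds.
   - (a) *Strong convexity:* $\langle u,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y\in K$ and $u\in N_K(x)\cap\mathbb S$.
   - (b) *Smooth strict convexity:* $\partial C$ contains no segment, and $x-\kappa u+\kappa\mathbb B\subset K$ for all $x\in K$ and $u\in N_K(x)\cap\mathbb S$.

The kernel need not be tame or separable. Condition (8) holds with $\omega=0$ for every self-concordant barrier. By convexity, it also holds with $\omega=0$ for every bounded kernel, such as $-\sqrt{1-\|x\|^2}$ on the ball. Condition (a) covers finite intersections of ellipsoids. Condition (b) covers all strictly convex bodies with $\mathcal C^2$ boundary, including those whose curvature vanishes somewhere.

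For $z\ne0$ define

$$
X(z)=\operatorname*{argmax}_{y\in K}\langle z,y\rangle,\qquad F(z)=f(X(z)).
$$

By strict convexity, $X$ is the gradient of the support function of $K$. It is continuous, tame and positively homogeneous of degree zero. Put $Y=X$ in case (a), and $Y(z)=z/\|z\|$ in case (b). In both cases $X$ is a uniformly continuous function of $Y$, and

$$
\kappa\|Y(u)-Y(u')\|^2\le\langle u-u',X(u)-X(u')\rangle\qquad(u,u'\in\mathbb S). \tag{9}
$$

In case (a), add the defining inequalities at $u$ and $u'$. In case (b), the inclusion $X(u)-\kappa u+\kappa u'\in K$ gives $\langle u',X(u')-X(u)\rangle\ge\frac\kappa2\|u-u'\|^2$, and we symmetrize.

On $K\times\mathbb S$, the function $\Gamma(x,u)$ vanishes only when $x=X(u)$. Hence (F4) and (8) give

$$
\|Q(z)-X(z)\|\le M\|z\|^{-a}\quad(\|z\|\ge1),\qquad
\|Q(z)-Q(z')\|\le M(1+\|z\|)^{-a}\quad(\|z-z'\|\le1). \tag{10}
$$

The second bound follows from the first and the Hölder continuity of $X$ on $\mathbb S$. From Assumption 3.1.3, these bounds use only strict convexity.

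The next definition covers the flow and both algorithms.

**Definition 3.1.** A curve $x(t)=Q(z(t))$, $t\ge0$, is an *approximate trajectory* if $z$ is Lipschitz and there is a function

$$
v=-d-\nabla c(x)\lambda+b-b',
$$

where $d,\lambda,b,b'$ are bounded and measurable and $b(t),b'(t)\to0$, with the following properties.

- **(T1)** $\|z(t')-z(t)-\int_t^{t'}v\|\le\epsilon(t)(1+t'-t)^{2/3}$ for all $t\le t'$, where $\epsilon(t)\to0$.
- **(T2)** The residual $\mathcal E=\operatorname{dist}((x,d),\operatorname{gph}\partial f)+\|c(x)\|+\Gamma(x,b)+\Gamma(x,b')$ tends to zero, and $\mathcal E(t)\le M(1+\|z(t)\|)^{-a}$.

Any solution of (2) with bounded multipliers is an approximate trajectory.

For the rest of this section, let Assumption 3.1 hold and fix an approximate trajectory. Let $L\ge1$ be a Lipschitz constant of $z$, and let $\Lambda$ bound $\|\lambda\|$. Define

$$
D(x)=\partial f(x)+\{\nabla c(x)\lambda:\|\lambda\|\le\Lambda\}\quad(x\in K\cap\mathcal M),
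$$

and $D(x)=\emptyset$ elsewhere. By compactness,

$$
\operatorname{dist}\big((x(t),-v(t)),\operatorname{gph}D\big)\to0. \tag{11}
$$

### 3.2 The limiting flow on the boundary

For $z\neq0$ set

$$
G(z)=-D(X(z))+\{b-b':\ b,b'\in N_K(X(z))\cap\mathbb B\}.
$$

This map is tame and has convex values. Its graph over the annulus $\mathcal A=\{\frac12\le\|z\|\le2\}$ is compact.

**Lemma 3.1.** *If $s$ and $r=\|z(s)\|$ are large, then*

$$
\hat z(\tau)=z(s+r\tau)/r,\qquad 0\le\tau\le1/(2L),
$$

*is an $L$-Lipschitz $Mr^{-a}$-solution of $\dot z\in G(z)$ in $\mathcal A$. The constants do not depend on $s$.*

*Proof.* The curve is $L$-Lipschitz and starts on $\mathbb S$, so it stays in $\mathcal A$. Take $\hat v(\tau)=v(s+r\tau)$. By (T1), the integral error is $O(r^{-1/3})$.

Regard $\Gamma(x,u)+\mathcal E$ as a continuous tame function of $(u,x,d,\lambda,b,b')$. Here $u\in\mathbb S$, $x\in K$, $d$ lies in a fixed ball, $\|\lambda\|\le\Lambda$ and $b,b'\in\mathbb B$. Where this function vanishes, $x=X(u)$ and $v\in G(u)$. By (F4),

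$$
\min\{1,\operatorname{dist}((u,v),\operatorname{gph}G|_{\mathbb S})\}\le M(\Gamma(x,u)+\mathcal E)^a .
$$

Apply this along the trajectory with $u=z/\|z\|$. The claim follows from (8), (T2) and the homogeneity of $G$. ∎

We now construct Lyapunov functions for $G$ that control the position as well as the objective value.

**Lemma 3.2.**

(i) *Along every solution of $\dot z\in G(z)$ in $\mathcal A$, the function $F$ is nonincreasing. If it is constant on an interval, its value belongs to a fixed finite set.*

(ii) *For each $f^*\in\mathbb R$ there are $\varepsilon_0,M_0>0$ and a rational $\theta\in(0,1)$ such that the functions*

$$
V_i^\pm=\pm Y_i+M_0\operatorname{sgn}(F-f^*)\,|F-f^*|^{1-\theta},\qquad i=1,\dots,n,
$$

*satisfy the hypotheses of Lemma 2.1 on $Z=\mathcal A\cap\{|F-f^*|\le\varepsilon_0\}$.*

*Proof.* Take strata $P$ satisfying (3) and compatible with $\mathcal M$. Partition $\mathbb S$ into strata on each of which $X$ is $\mathcal C^2$ and takes values in a single $P$. Let $S$ range over the cones generated by these strata, with the origin removed. Primes on $X,Y,F$ denote derivatives along $S$.

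On $T_zS$ consider the bilinear form

$$
B_z(v,w)=\langle v,X'(z)w\rangle .
$$

It is positive semidefinite because $X$ is monotone. It is also symmetric. Indeed, in a local parametrization of $S$, the support function has partial derivatives $\langle X,\partial_iz\rangle$. Equality of its mixed partials gives $\langle\partial_jX,\partial_iz\rangle=\langle\partial_iX,\partial_jz\rangle$.

Since $X$ takes values in $K$, the vector $X'(z)w$ is orthogonal to $N_K(X(z))$. If $G(z)\neq\emptyset$, then $P\subset\mathcal M$, so this vector is also orthogonal to $N_{X(z)}\mathcal M$. Thus (3) yields

$$
F'(z)w=-B_z(v,w)\qquad(v\in G(z)\cap T_zS,\ w\in T_zS). \tag{12}
$$

*Part (i).* Taking $w=v$ in (12) verifies (5) for $F$. Lemma 2.1 with $\delta\downarrow0$ shows that $F$ is nonincreasing.

Suppose that $F$ is constant along a solution. Almost every time $t$ is a nonisolated point of the set of times spent in the stratum $S$ containing $z(t)$. At almost every time we therefore have $v=\dot z\in G(z)\cap T_zS$ and $F'(z)v=0$. Then $B_z(v,v)=0$, so $F'(z)=0$ by (12) and the Cauchy–Schwarz inequality. Each $F|_S$ has finitely many critical values.

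*Part (ii).* We first adapt Kurdyka's argument [13] to the form $B$. For $s>0$ let

$$
\mu(s)=\min\Big\{1,\ \inf\big\{B_u(v,v)^{1/2}:\ u\in\mathbb S,\ |F(u)-f^*|=s,\ v\in G(u)\cap T_uS\big\}\Big\},
$$

where $S$ is the stratum containing $u$. We claim that $\mu(s)\ge s^\theta$ on some interval $(0,\varepsilon_0]$, for some rational $\theta\in(0,1)$.

If not, (F3) gives $\mu(s)<Ms$ for all small $s$. By (F2), choose tame curves $u(s),v(s)$ that are admissible in the infimum and satisfy $B_u(v,v)^{1/2}<Ms$. For small $s$, the curve $u$ is $\mathcal C^1$ and lies in one stratum. By (12),

$$
1=|F'(u)u'|\le Ms\,\langle u',(X\circ u)'\rangle^{1/2}\le Ms\big(\|u'\|+\|(X\circ u)'\|\big).
$$

Since $1/s$ is not integrable, this contradicts the finite length of the bounded tame curves $u$ and $X\circ u$. The claim follows.

Next, differentiating (9) gives

$$
\kappa\|Y'(u)w\|^2\le B_u(w,w)
$$

for $w\in T_uS$ tangent to $\mathbb S$. Neither side changes when a multiple of $u$ is added to $w$, so the inequality holds on all of $T_uS$.

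Refine the partition to be compatible with $Z$ and with the sign of $F-f^*$. Let $v\in G(z)$ be tangent to a refined stratum. By homogeneity, it suffices to check the sign in (5) at $u=z/\|z\|$. On a stratum inside $\{F=f^*\}$ we have $F'v=0$, hence $B_u(v,v)=0$ and $Y'v=0$. On any other stratum,

$$
(V_i^\pm)'(u)v\le\kappa^{-1/2}B_u(v,v)^{1/2}-M_0(1-\theta)|F(u)-f^*|^{-\theta}B_u(v,v).
$$

By the claim, this is nonpositive when $M_0=\kappa^{-1/2}/(1-\theta)$. ∎

### 3.3 Asymptotic convergence of the objective values

We apply the usual upcrossing argument [3, 10] on time windows whose lengths are proportional to $\|z\|$.

**Proposition 3.1.** *The limit $f^*=\lim_{t\to\infty}f(x(t))$ exists. Every limit point $\bar x\in C$ of $x(t)$ satisfies $0\in D(\bar x)$.*

*Proof.* For any sequence $s_i\to\infty$, put $r_i=\max\{1,\|z(s_i)\|\}$ and

$$
\varphi_i(\tau)=f(x(s_i+r_i\tau)),\qquad 0\le\tau\le1/(2L).
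$$

We show that a subsequence of $\varphi_i$ converges uniformly to a nonincreasing function, and that a constant limit takes its value in a fixed finite set $\mathcal V$. We use the standard fact that, for a map with compact graph and convex values, uniform limits of $\delta$-solutions with $\delta\to0$ are solutions. It follows from weak compactness of the velocities and Mazur's lemma.

Suppose first that $r_i$ is bounded. By (T1) and (11), a subsequence of $z(s_i+\cdot)$ converges locally uniformly to a solution of $\dot{\bar z}\in-D(Q(\bar z))$. The curve $Q(\bar z)$ lies in $\mathcal M$, so path-differentiability gives

$$
\frac d{dt}f(Q(\bar z))=-\langle\dot{\bar z},H(Q(\bar z))^{-1}\dot{\bar z}\rangle .
$$

The limit of $\varphi_i$ is therefore nonincreasing. If it is constant, then $0\in D(Q(\bar z(0)))$. Its value is then one of the finitely many critical values of the functions $f|_P$.

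Suppose instead that $r_i\to\infty$ along a subsequence. By Lemma 3.1 and (10), a further subsequence of $\varphi_i$ converges to $F$ evaluated along a solution of $\dot z\in G(z)$. Lemma 3.2(i) applies.

Now take $s_0=0$ and $s_{i+1}=s_i+r_i/(2L)$. If $f(x(s_i))$ does not converge, choose $\gamma\notin\mathcal V$ strictly between its lower and upper limits. Infinitely many $i$ satisfy $f(x(s_i))\le\gamma<f(x(s_{i+1}))$. A nonincreasing limit of these $\varphi_i$ must be the constant $\gamma$, a contradiction.

Hence $f(x(s_i))\to f^*$. Every subsequential limit of $\varphi_i$ is then the constant $f^*$, so $f(x(t))\to f^*$. For the last assertion, apply the bounded case to times with $x(s_i)\to\bar x\in C$. ∎

## 4 Spurious stationary points avoidance

**Theorem 4.1.** *Suppose Assumption 3.1 holds. Let $x(t)$ be an approximate trajectory, for instance a solution of (2) with bounded multipliers. Then $f(x(t))$ converges and every limit point of $x(t)$ belongs to $\Omega$. If one limit point $\bar x$ satisfies $0\notin\partial f(\bar x)+N_{\bar x}\mathcal M$, then $x(t)\to\bar x$.*

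*Proof.* The values converge to some $f^*$ by Proposition 3.1. Limit points lie in $K\cap\mathcal M$, and those with $0\in D(\bar x)$ belong to $\Omega$. It suffices to take a limit point with $0\notin D(\bar x)$ and prove that $x(t)\to\bar x\in\Omega$.

*Step 1: a monotone dual coordinate.* Separate $0$ from the compact convex set $D(\bar x)$. By (11) and closedness of the graph of $D$, there are $e\in\mathbb S$, $\gamma>0$ and a closed ball $U$ centered at $\bar x$ such that $0\notin D(y)$ for $y\in U$, and

$$
\langle v(t),e\rangle\ge2\gamma\qquad\text{for all large $t$ with }x(t)\in U. \tag{13}
$$

By Proposition 3.1, the set $U\cap C$ contains no limit point. Hence

$$
R(s):=\inf\{\|z(t)\|:\ t\ge s,\ x(t)\in U\}\to\infty\qquad(s\to\infty).
$$

*Step 2: counting windows.* Choose a large $s_0$ with $x(s_0)$ in the interior of $U$, and let $s^*\in(s_0,\infty]$ be the next exit time from $U$. As long as $s_i<s^*$, put

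$$
r_i=\|z(s_i)\|\ge R(s_0),\qquad s_{i+1}=s_i+\frac{r_i}{2L}.
$$

If $s_{i+1}\le s^*$, then (13) and (T1) give

$$
\langle z(s_{i+1})-z(s_i),e\rangle\ge\frac{\gamma r_i}{L}-(1+r_i)^{2/3}\ge\frac{\gamma r_i}{2L}.
$$

Consider the indices with $2^j\le r_i<2^{j+1}$. The corresponding numbers $\langle z(s_i),e\rangle$ lie in $[-2^{j+1},2^{j+1}]$ and are at least $\gamma2^j/(2L)$ apart. There are thus at most $1+8L/\gamma$ such indices. Summing over $j$ gives, for every $p>0$,

$$
\sum_i r_i^{-p}\le M_p\,R(s_0)^{-p}, \tag{14}
$$

where $M_p$ does not depend on $s_0$ or $s^*$.

*Step 3: bounding the displacement.* By (10) and Proposition 3.1,

$$
\Delta(s_0):=\sup_{s_0\le t<s^*}|F(z(t))-f^*|\to0\qquad(s_0\to\infty).
$$

For large $s_0$, the rescaled windows of Lemma 3.1, truncated at any $t<s^*$, therefore lie in the set $Z$ of Lemma 3.2(ii). So do the base points of the nearby elements of $\operatorname{gph}G$. Lemma 2.1 shows that each function $V_l^\pm$ increases by at most $Mr_i^{-a}$ on the $i$-th window. Summing with (14), and using both signs and all coordinates, we obtain

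$$
\sup_{s_0\le t<s^*}\|Y(z(t))-Y(z(s_0))\|\le M\Delta(s_0)^{1-\theta}+MR(s_0)^{-a}.
$$

Since $X$ is a uniformly continuous function of $Y$, (10) now yields

$$
\sup_{s_0\le t<s^*}\|x(t)-x(s_0)\|\to0\qquad(s_0\to\infty).
$$

Let $s_0\to\infty$ along times with $x(s_0)\to\bar x$. It follows that $s^*=\infty$ eventually, and that $x(t)\to\bar x$.

*Step 4: stationarity.* We average as in [11, Proposition 5.3]. By (11), (T1) and convexity of $D(\bar x)$, every limit point $w$ of the bounded curve $z(t)/t$, $t\geq1$, lies in $-D(\bar x)$. By (8), $\Gamma(x(t),z(t)/t)\to0$, so $w\in N_K(\bar x)$. Hence $\bar x\in\Omega$. ∎

## 5 Iterative algorithms

### 5.1 Mirror descent and Riemannian Hessian barrier methods

Starting from $x_0\in C\cap\mathcal M$, consider the updates

$$
\nabla\phi(x_{k+1})=\nabla\phi(x_k)-\eta_k\big(d_k+\xi_k+\nabla c(x_k)\lambda_k\big), \tag{MD}
$$

$$
x_{k+1}=x_k-\eta_kH(x_k)^{-1}\big(d_k+\xi_k+\nabla c(x_k)\lambda_k\big). \tag{HB}
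$$

The multiplier $\lambda_k$ is chosen so that $c(x_{k+1})=0$, and it may depend on $\xi_k$. The scheme (HB) takes the tangent step of [11, Section 5.1] and returns to $\mathcal M$ along the space normal to $\mathcal M$ at $x_k$ in the metric $H(x_k)$. Put $t_k=\sum_{i<k}\eta_i$.

**Assumption 5.1.**

1. The stepsizes are deterministic and positive, $\sum_k\eta_k=\infty$, and $\eta_k=o(1/\log k)$.
2. The noise $\{\xi_k\}$ is a uniformly bounded martingale difference sequence.
3. There are constants $M,a>0$ with $\operatorname{dist}((x_k,d_k),\operatorname{gph}\partial f)\le M(1+t_k)^{-a}$.

We first record two estimates for (HB).

**Lemma 5.1.** *Let $\phi$ be a $\nu$-self-concordant barrier for a compact body satisfying Assumption 3.1.3(a). For $x\in C$, $z=\nabla\phi(x)$ and $y\in K$,*

$$
H(x)^{-1}\preceq\frac{M}{1+\|z\|}I,\qquad \|y-x\|_x\le2+2\nu-\langle z,y-x\rangle. \tag{15}
$$

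*Proof.* If $\|h\|_x\le1$, then $x\pm h\in K$. For $z\ne0$, strong convexity gives

$$
\kappa\|z\|\,\|X(z)-x\mp h\|^2\le\langle z,X(z)-x\mp h\rangle .
$$

Adding the two inequalities gives $\kappa\|z\|\|h\|^2\le\nu$. Since also $\|h\|\le\operatorname{diam}K$, the first bound follows.

For the second, put $r=\|y-x\|_x$ and $x'=(x+y)/2$. By (4) and $\Gamma(x',\nabla\phi(x'))\le\nu$,

$$
r-2\le\frac{r^2}{2+r}\le\langle\nabla\phi(x')-z,y-x\rangle\le2\nu-\langle z,y-x\rangle .\qquad∎
$$

The first bound shows that $H^{-1}$ extends by zero to $\partial C$. In this setting, every feasible boundary point is therefore an equilibrium in the sense of [11].

**Theorem 5.1.** *Suppose Assumptions 3.1 and 5.1 hold. Let $\{x_k\}\subset C\cap\mathcal M$ be generated by (MD), or by (HB) with a self-concordant barrier on a strongly convex body. If $m>0$, assume that $\sup_k\|\lambda_k\|<\infty$ almost surely. Then, almost surely:*

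1. *The values $f(x_k)$ converge, and every limit point of $\{x_k\}$ is a stationary point of (1).*
2. *Either $\{x_k\}$ converges, or every limit point $\bar x$ satisfies $0\in\partial f(\bar x)+N_{\bar x}\mathcal M$.*

*Proof.* We show that interpolation in the dual variable gives an approximate trajectory.

*Noise.* Let $\bar\eta_k=\sup_{i\ge k}\eta_i$, which is $o(1/\log k)$. Fix $\varepsilon>0$. For all large $k$ and all integers $T\ge1$, the maximal Azuma–Hoeffding inequality gives

$$
\mathbb P\Big(\max_{l\geq k:\ t_l-t_k\le T}\Big\|\sum_{i=k}^{l-1}\eta_i\xi_i\Big\|>\varepsilon T^{2/3}\Big)
\le2n\exp\Big(-\frac{\varepsilon^2T^{1/3}}{M\bar\eta_k}\Big)\le2n\,k^{-2T^{1/3}} .
$$

The right side is summable over $k\ge2$ and $T\ge1$. By the Borel–Cantelli lemma, almost surely

$$
\sup_{l>k}\ (1+t_l-t_k)^{-2/3}\Big\|\sum_{i=k}^{l-1}\eta_i\xi_i\Big\|\to0. \tag{16}
$$

Fix a sample path with (16) and bounded multipliers. We may discard finitely many iterates.

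*Dual recursion.* Put $z_k=\nabla\phi(x_k)$ and $q_k=d_k+\xi_k+\nabla c(x_k)\lambda_k$. The sequence $q_k$ is bounded. Write

$$
z_{k+1}=z_k-\eta_kq_k+e_k .
$$

For (MD) we have $e_k=0$, and we set $b_k=b_k'=0$. For (HB), (4) and (15) give

$$
\tau_k:=\|e_k\|_{x_k}^*\le M\eta_k^2/(1+\|z_k\|).
$$

Set $b_k=(e_k+\tau_kz_k)/\eta_k$ and $b_k'=\tau_kz_k/\eta_k$, so that $e_k=\eta_k(b_k-b_k')$. The second bound in (15) gives $\langle e_k+\tau_kz_k,y-x_k\rangle\le(2+2\nu)\tau_k$ for $y\in K$. Hence

$$
\Gamma(x_k,b_k)+\Gamma(x_k,b_k')\le\frac{(2+3\nu)\tau_k}{\eta_k}\le\frac{M\eta_k}{1+\|z_k\|}.
$$

The same bound gives $\langle e_k,y-y'\rangle\le M\tau_k(1+\|z_k\|)$ for all $y,y'\in K$. Since $K$ has interior points, $\|e_k\|\le M\eta_k^2$. Thus $b_k,b_k'=O(\eta_k)$.

*Interpolation.* Let $z(t)$ be piecewise linear with $z(t_k)=z_k$, and put $x(t)=Q(z(t))$. The curve $z$ is Lipschitz, so $1+\|z_k\|\le M(1+t_k)$. On $[t_k,t_{k+1})$ set

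$$
(\lambda,b,b')=(\lambda_k,b_k,b_k'),\qquad d(t)=d_k+\big(\nabla c(x_k)-\nabla c(x(t))\big)\lambda_k .
$$

Then $\dot z-v=-\xi_k$, so (16) gives (T1). Strong convexity of $\phi$ and (10) give

$$
\|x(t)-x_k\|\le M\min\{\eta_k,(1+\|z_k\|)^{-a}\}.
$$

Together with Assumption 5.1.3 and the bounds on $b_k,b_k'$, this proves (T2). It also shows that $x(t)$ and $\{x_k\}$ have the same limit points. Theorem 4.1 completes the proof. ∎

### 5.2 General constraints without perturbation

The multiplier hypothesis holds in the standard setting of nonlinear programming.

**Proposition 5.1.** *Let $c$ be $\mathcal C^2$, let $g_1,\dots,g_p$ be $\mathcal C^3$, and let $C=\{x:g_i(x)<0\ \forall i\}$ be nonempty. Suppose that $\{x:g_i(x)\le0\ \forall i\}$ lies in a compact convex set on which all $\nabla^2g_i$ are positive definite. Suppose that LICQ holds at every feasible point for $c$ and the active $g_i$. Put $\phi=-\sum_i\log(-g_i)$.*

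(i) *The body $K$ is strongly convex, and a positive multiple of $\phi$ is a self-concordant barrier.*

(ii) *For each $R$ there are $\Lambda,\bar\eta>0$ with the following property. If $x_k\in C\cap\mathcal M$, $\|d_k+\xi_k\|\le R$ and $\eta_k\le\bar\eta$, then for either scheme some $\lambda_k$ with $\|\lambda_k\|\le\Lambda$ gives $x_{k+1}\in C\cap\mathcal M$.*

*Proof.* (i) By Slater's condition, a unit normal at $x$ has the form $u=\sum_i\alpha_i\nabla g_i(x)$, with $\alpha_i\ge0$ supported on the active indices. The sum $\sum_i\alpha_i$ is bounded away from zero. Hence, for $y\in K$,

$$
0\ge\sum_i\alpha_ig_i(y)\ge\langle u,y-x\rangle+\kappa\|y-x\|^2 .
$$

Next put $\mu_i=-1/g_i(x)$, $A_i=\mu_i\langle\nabla g_i,h\rangle$ and $B_i=(\mu_i\langle h,\nabla^2g_ih\rangle)^{1/2}$. The first three derivatives of $-\log(-g_i)$ along $h$ are

$$
A_i,\qquad A_i^2+B_i^2,\qquad 2A_i^3+3A_iB_i^2+\mu_i\nabla^3g_i[h,h,h].
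$$

The last term is $O(B_i^3)$ because $\mu_i$ is bounded away from zero. This proves (i). Multiplying $\phi$ and the stepsizes by the same constant leaves both schemes unchanged.

(ii) Write $r(x)=1+\|\nabla\phi(x)\|$. For a fixed $x^\circ\in C$, convexity gives

$$
\langle\nabla\phi(x),x-x^\circ\rangle\ge-p+\sum_i\mu_i|g_i(x^\circ)|,
$$

so $\sum_i\mu_i\le Mr(x)$.

Let $x\in C$ be near a feasible point $\bar x$. By LICQ, for each $\lambda$ there is $h$ with $\|h\|\le M\|\lambda\|$, $\nabla c(x)^Th=\lambda$, and $h\perp\nabla g_i(x)$ for all $i$ active at $\bar x$. The second-derivative formula above gives $\|h\|_x^2\le Mr(x)\|\lambda\|^2$. Since $\|\lambda\|^2\le\|\nabla c(x)\lambda\|_x^*\|h\|_x$, compactness yields

$$
\big(\|\nabla c(x)\lambda\|_x^*\big)^2\ge\frac{\|\lambda\|^2}{Mr(x)} \tag{17}
$$

for all $x\in C$ in a neighborhood of $K\cap\mathcal M$.

With $x=x_k$, $\eta=\eta_k$ and $q=d_k+\xi_k+\nabla c(x)\lambda$, both updates have the form

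$$
x^+(\lambda)=x-\eta\int_0^1H(x_\sigma)^{-1}q\,d\sigma .
$$

Here $x_\sigma=x$ for (HB), and $x_\sigma=Q(\nabla\phi(x)-\sigma\eta q)$ for (MD). For $\|\lambda\|\le\Lambda$ and small $\eta$, we have $x^+\in C$, $\frac12\le r(x_\sigma)/r(x)\le2$ and $\|x_\sigma-x\|=O_\Lambda(\eta)$. Taylor expansion of $c$, together with (15) and (17), shows that on the sphere $\|\lambda\|=\Lambda$,

$$
\langle\lambda,c(x^+(\lambda))\rangle\le-\frac{\eta}{r(x)}\Big(\frac{\Lambda^2}M-M\Lambda-O_\Lambda(\eta)\Big),
$$

where $M$ is independent of $x$ and $\Lambda$. Choose $\Lambda$ large and then $\bar\eta$ small, so that the right side is negative. By Brouwer's theorem, $c(x^+(\lambda))$ vanishes for some $\|\lambda\|\le\Lambda$. ∎

Curvature can always be added in a direction transverse to the feasible set. Consider

$$
\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad g_i(x)\le0\ \ (1\le i\le p), \tag{18}
$$

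with tame data, $f$ locally Lipschitz and $c,g_i\in\mathcal C^3$. No convexity is assumed. Suppose that the feasible set is nonempty and compact, and that LICQ holds on it. After rescaling, it lies in $\{\|x\|<1/2\}$.

In the variable $y=(x,s)\in\mathbb R^{n+1}$, keep the objective $f(x)$ and use the constraints

$$
\tilde c(y)=\big(c(x),\|y\|^2-1\big),\quad
\tilde g_0(y)=\|x\|^2+(s-1)^2-1,\quad
\tilde g_i(y)=g_i(x)+\varrho(\|y\|^2-1). \tag{19}
$$

Here $\varrho$ is large enough that all $\nabla^2\tilde g_i$ are positive definite on the ball $\{\tilde g_0\le0\}$. If the $g_i$ are affine, any $\varrho>0$ works.

**Corollary 5.1.** *Apply (MD) or (HB) to (19), with the logarithmic barrier, a strictly feasible starting point and the multipliers of Proposition 5.1. Suppose Assumption 5.1 holds and $\sup_k\eta_k$ is sufficiently small. Then all iterates are strictly feasible. Almost surely, the $x$-component of every limit point is an exact KKT point of (18).*

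*Proof.* On the unit sphere, $\tilde g_i=g_i$ for $i\ge1$, and $\tilde g_0\le0$ means $s\ge1/2$. The lifted feasible set is therefore the graph of $s=\sqrt{1-\|x\|^2}$ over the original one, and $\tilde g_0$ is inactive on it. Since $s\neq0$, LICQ is preserved. Thus Proposition 5.1 and Theorem 5.1 apply.

In the lifted KKT system, the $s$-component forces the total coefficient of $\nabla\|y\|^2$ to vanish. The remaining equations are the KKT system of (18). ∎

**Remark 5.1.** The corollary covers boxes, simplices, and the nonnegative part of a sphere used in nonnegative PCA. It does change the metric. By (15), the lifted method slows down in all directions near the boundary, and we make no claim about its rate.

### 5.3 Discussion on the curvature condition

We now show that flat faces are a real obstruction. As in [2], the dual variable responds to the accumulated gradient, which can differ from the current one. Here noise, rather than an oscillating objective, carries the iterates across the face.

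**Theorem 5.2.** *Let $\mathcal M=\mathbb R^n$, and let $K$ be any compact convex body whose boundary contains a segment. Let $\phi$ satisfy Assumption 3.1.2 with $\omega=0$. There are a semialgebraic $\mathcal C^2$ objective and bounded i.i.d. centered noise with the following property. For every $\varepsilon>0$ there is a starting point from which (MD), with $d_k=\nabla f(x_k)$ and $\eta_k=(k+1)^{-1/4}$, has a nonstationary limit point with probability at least $1-\varepsilon$.*

*Proof.* Translate so that the segment is $[-le,le]$, with $e\in\mathbb S$ and $l>0$. Choose $u\in N_K(0)\cap\mathbb S$. Then $u\perp e$. Define

$$
h(x)=-\langle u,x\rangle,\qquad y(x)=\langle e,x\rangle,\qquad
\psi(y)=1-2\max\{0,1-4y^2/l^2\}^3,\qquad f=h\,\psi(y).
$$

We have $h\ge0$ on $K$, $\psi\ge-1$, $\psi(0)=-1$, and $\psi=1$ for $|y|\ge l/2$.

Take $\xi_k=-\varsigma_ke$ with independent uniform signs $\varsigma_k$, and start at $x_0=Q(Au)$. Writing $h_k=h(x_k)$ and $y_k=y(x_k)$, we get $\nabla\phi(x_k)=\alpha_ku+\beta_ke$, where

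$$
\alpha_{k+1}=\alpha_k+\eta_k\psi(y_k),\qquad
\beta_{k+1}=\beta_k-\eta_kh_k\psi'(y_k)+\eta_k\varsigma_k .
$$

Testing (8) at the points $\pm le$ gives

$$
\alpha_kh_k+l|\beta_k|-\beta_ky_k\le\nu. \tag{20}
$$

When $\alpha_k>0$, this has two consequences:

- If $|y_k|\le l/2$, then $h_k\le\nu/\alpha_k$.
- If $|\beta_k|>2\nu/l$, then $y_k\operatorname{sgn}\beta_k>l/2$.

Put $W_k=\sum_{i<k}\eta_i\varsigma_i$. As long as $\alpha_i\ge1+t_i/2$ for all $i<k$, the first consequence gives

$$
|\beta_k-W_k|\le M\sum_{i<k}\frac{\eta_i}{1+t_i/2}\le M_1\log(k+2), \tag{21}
$$

with $M_1$ independent of $A$.

Let $\mathcal B=\{k:|W_k|\le2\nu/l+M_1\log(k+2)\}$. The variance of $W_k$ is of order $k^{1/2}$, so the Berry–Esseen inequality gives $\mathbb P(k\in\mathcal B)=O(k^{-1/4}\log k)$. Since $\eta_k/t_{k+1}=O(1/k)$, the sum $\sum_{k\in\mathcal B}\eta_k/t_{k+1}$ is almost surely finite. By Kronecker's lemma, the random variable

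$$
A^*=1+\sup_{k\ge0}\Big(2\sum_{i<k,\ i\in\mathcal B}\eta_i-\frac{t_k}2\Big)
$$

is almost surely finite. It does not depend on $A$. Choose $A$ with $\mathbb P(A^*\le A)\ge1-\varepsilon$, and work on this event.

We claim that $\alpha_k\ge1+t_k/2$ for all $k$. This holds for $k=0$. If it holds up to $k$, then (21) and the second consequence give $\psi(y_i)=1$ for all $i\le k$ outside $\mathcal B$. Hence

$$
\alpha_{k+1}\ge A+t_{k+1}-2\sum_{i\le k,\ i\in\mathcal B}\eta_i\ge1+\frac{t_{k+1}}2 .
$$

Kolmogorov's law of the iterated logarithm gives $W_k=o(t_k)$ and $\limsup_k(\pm W_k)/\log k=\infty$ almost surely. By (20) and (21), we get $h_k\to0$, while $y_k>l/2$ and $y_k<-l/2$ both occur infinitely often. Strong convexity of $\phi$ gives $x_{k+1}-x_k\to0$. There is therefore a limit point $\bar x$ with $h(\bar x)=y(\bar x)=0$.

At this point $\nabla f(\bar x)=u\in N_K(\bar x)$. Since $K$ has interior points, $-u\notin N_K(\bar x)$. Thus $\bar x\notin\Omega$. ∎

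Theorems 5.1 and 5.2 together give the following characterization.

**Corollary 5.2.** *Let $\mathcal M=\mathbb R^n$, let $K$ be a compact tame convex body with $\mathcal C^2$ boundary, and let $\phi$ satisfy Assumption 3.1.2 with $\omega=0$. The following are equivalent.*

1. *For every tame locally Lipschitz objective and every run of (MD) satisfying Assumption 5.1, almost surely all limit points are stationary.*
2. *The body $K$ is strictly convex.*

Finally, Assumption 3.1.3 cannot be replaced by strict convexity alone in Theorem 5.1. The next example uses the bias permitted by Assumption 5.1.3.

**Example 5.1.** Identify $\mathbb R^4$ with $\mathbb C^2$. Put $J=\operatorname{diag}(i,2i)$, $R_\theta=e^{\theta J}$, $p=(1,1)$ and $w=(4,-1)$. Let $\sigma_0$ be the support function of the body $K_0=\operatorname{conv}\{R_\theta p:\theta\in\mathbb R\}$. Since

$$
\langle w,p-R_\theta p\rangle=2(1-\cos\theta)^2,
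$$

the point $p$ is the unique maximizer of $\langle w,\cdot\rangle$ on $K_0$. Let $q(u)=\min_\theta\|u-R_\theta w/\|w\|\|^2$, and define

$$
K=\{x:\ \langle u,x\rangle-\sigma_0(u)+q(u)(\|x\|^2-2)\le0\ \text{ for all }u\in\mathbb S\}.
$$

This is a compact semialgebraic convex body. It contains $K_0$ and is invariant under every $R_\theta$.

The point $p$ is also the unique maximizer of $\langle w,\cdot\rangle$ on $K$. Any other maximizer $x$ would lie outside $K_0$, so $\langle u',x\rangle>\sigma_0(u')$ for some $u'$. For $u=(w+\varepsilon u')/\|w+\varepsilon u'\|$, we would have $\langle u,x\rangle-\sigma_0(u)\ge\varepsilon/M$ and $q(u)=O(\varepsilon^2)$, contradicting $x\in K$.

Suppose that $\partial K$ contained a segment. A constraint active at its midpoint would be active on the whole segment, which forces $q(u)=0$. The segment would then consist of maximizers of some $\langle R_\theta w,\cdot\rangle$, which is impossible. So $K$ is strictly convex.

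Since $N_K(p)$ contains no line, there is $\chi\in\mathbb R$ with $w+\chi Jw\notin N_K(p)$. The invariant cubic

$$
f(x)=-2|x_1|^2+\tfrac12|x_2|^2-2\chi\operatorname{Im}(x_1^2\bar x_2)
$$

satisfies $-\nabla f(p)=w+\chi Jw$. Hence no point $R_\theta p$ is stationary, and $z(t)=tR_{\chi\log t}w$ solves $\dot z=-\nabla f(X(z))$.

For any admissible kernel and stepsizes, take $z_k=z(1+t_k)$, $x_k=Q(z_k)$, $\xi_k=0$ and $d_k=(z_k-z_{k+1})/\eta_k$. By (10) and $\|\ddot z(t)\|=O(1/t)$, this is a run of (MD) satisfying Assumption 5.1. All its limit points have the form $R_\theta p$.

## 6 Conclusion

For tame problems on strongly convex bodies, stochastic mirror descent and the Hessian barrier method have only stationary limit points, without complementarity, isolation or perturbation. For mirror descent on smooth tame bodies, strict convexity is exactly the condition under which this holds for all tame objectives. General compact tame programs satisfying LICQ can be brought into the favorable case by adding one variable. We have not determined whether strict convexity alone suffices when the subgradients are unbiased, or how much of the slowdown caused by the lifting is necessary.
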